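# Elementary Duality for Regularized State-Occupancy Matching via First-Order Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the duality theorem behind SMODICE (Ma et al., 2022, Theorem 2), which recovers the optimal importance weights for offline imitation from a dual value function. Earlier proofs rely on a strong duality theorem. Ours uses a one-variable maximization and the chain rule, and it needs neither strict feasibility nor convexity of the regularizer. The same argument shows that the optimal occupancy is unique and determines exactly when the sign constraint in the original statement is harmless. We also prove that the optimal value function exists in strictly feasible tabular MDPs, and we carry the argument over to continuous MDPs.

## 1. Introduction

Offline imitation learning (IL) seeks a policy that resembles an expert, using logged transitions and no new interaction. Distribution correction estimation (DICE) methods do so by reweighting the logged data into the occupancy of a good policy (Nachum & Dai, 2020; Lee et al., 2021). SMODICE (Ma et al., 2022) first minimizes a convex objective $J$ over value functions. It then reads the weights off the minimizer $V^*$:

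$$\frac{d^*(s,a)}{d^O(s,a)}=f_\star'\big(R(s)+\gamma\mathcal TV^*(s,a)-V^*(s)\big).\tag{1}$$

The main theorem of that paper, its Theorem 2, justifies both steps.

The difficult part is to show that the weights in (1) satisfy the Bellman flow constraints and are optimal among all weights that do. Ma et al. exchange a maximum and a minimum by strong duality, identify a Fenchel primal-dual pair through a second exchange, and then cite a characterization of the solutions of such pairs. The shortest alternatives we know use Slater's theorem or the Fenchel–Rockafellar theorem (Section 5). Each rests on a general theorem that produces Lagrange multipliers.

In this work, we observe that no multiplier has to be produced, because the statement supplies $V^*$. It is enough to verify the candidate (1), in the manner of Everett (1963). The partial derivative of $J$ in $V(s)$ is the amount by which the candidate violates the flow constraint at $s$. First-order optimality therefore gives feasibility. Optimality follows because each weight maximizes its own term of the Lagrangian.

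Our contributions are (i) a proof of the full theorem that uses no duality theorem, (ii) an exact criterion for when its constraint $V\ge0$ can be kept, and (iii) elementary treatments of the existence of $V^*$ and of continuous MDPs. Items (i) and (ii) are proved in full in Appendices A.1 and A.2.

**Pedagogical example.** Take two absorbing states, one action, $\gamma<1$, $\mu_0=d^O=(\frac12,\frac12)$, and an expert with $d^E=(\frac34,\frac14)$. The reward is $R=(\log\frac32,-\log2)$, and the only feasible weights are $(1,1)$. For the $\chi^2$-divergence, a value function $V$ gives

$$\xi(s)=\max\{0,\,1+R(s)-(1-\gamma)V(s)\},\qquad \frac{\partial J}{\partial V(s)}=\frac{1-\gamma}{2}\big(1-\xi(s)\big).$$

Setting the gradient to zero yields the correct weights. Minimizing over $V\ge0$ instead stops at $V(2)=0$ and yields the infeasible weights $(1,\,1-\log2)$. A complete proof must therefore account for the sign constraint.

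## 2. Preliminaries

**Markov decision processes.** Fix states $S$, actions $A$, a transition kernel $T$, an initial distribution $\mu_0$, a discount $\gamma\in[0,1]$, and an offline distribution $d^O$ on $S\times A$. Until Section 4, $S$ and $A$ are finite and the reward $R$ is any real function. An expectation without a subscript is over $(s,a)\sim d^O$.

Throughout, $d$ ranges over the measures $d=\xi d^O$ with weights $\xi\ge0$ on the support of $d^O$. We write $d(s)=\sum_ad(s,a)$. The Bellman residual of $V$ and the flow residual of $d$ are

$$e_V(s,a)=R(s)+\gamma\mathcal TV(s,a)-V(s),\qquad \rho_d(s)=(1-\gamma)\mu_0(s)+\gamma\mathcal T_\star d(s)-d(s),$$

where $\mathcal TV(s,a)=\sum_{s'}T(s'\mid s,a)V(s')$ and $\mathcal T_\star d(s)=\sum_{\bar s,\bar a}T(s\mid\bar s,\bar a)d(\bar s,\bar a)$. We call $d$ *feasible* if $\rho_d=0$. Transitions preserve mass, so

$$\sum_s\rho_d(s)=(1-\gamma)\big(1-\mathbb E[\xi]\big).\tag{2}$$

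**Divergences and Fenchel conjugates.** Let $f$ be continuous and convex on $[0,\infty)$ and finite on $(0,\infty)$. The value $f(0)=+\infty$ is allowed.

**Definition 1.** The $f$-divergence and the conjugate of $f$ are

$$\mathrm D_f(d\,\|\,d^O)=\mathbb E[f(\xi)],\qquad f_\star(y)=\sup_{x\ge0}\,\{xy-f(x)\}.$$

We say that $f_\star'(y)$ *is defined* if $f_\star$ is finite near $y$ and differentiable at $y$.

**Regularized state-occupancy matching.** The problem that SMODICE aims to solve is

$$(\mathrm P)\qquad\max_d\ F(d):=\mathbb E[\xi R-f(\xi)]\quad\text{subject to}\quad\rho_d=0.$$

For imitation, $R(s)=\log\frac{d^E(s)}{d^O(s)}$, where the expert state distribution $d^E$ is covered by the data. If $\mathrm D_f\ge \mathrm D_{\mathrm{KL}}$, the chain rule for the KL-divergence gives $\mathrm D_{\mathrm{KL}}(d(s)\,\|\,d^E(s))\le-F(d)$ for every occupancy $d$. This bound motivates (P), but we do not use it.

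## 3. The SMODICE Duality Theorem

We first state the theorem and compare it with the original (Section 3.1). We then turn to the existence of $V^*$, which the theorem takes as given (Section 3.2).

### 3.1. Dual Value Function and Importance Weights

The Lagrangian of (P) has two forms, which differ only in the order of summation:

$$L(d,V)=(1-\gamma)\mathbb E_{\mu_0}[V]+\mathbb E[\xi e_V-f(\xi)]=F(d)+\sum_sV(s)\rho_d(s).\tag{3}$$

The SMODICE value objective is

$$J(V)=(1-\gamma)\mathbb E_{\mu_0}[V]+\mathbb E[f_\star(e_V)].\tag{4}$$

Let $\mathcal V$ be either $\mathbb R^S_{\ge0}$, as in the original statement, or $\mathbb R^S$.

**Theorem 1.**

*(i) For every $V$, we have $\sup_dL(d,V)=J(V)$. Hence $\min_{V\in\mathcal V}\sup_dL(d,V)$ and $\min_{V\in\mathcal V}J(V)$ are the same problem.*

*Now let $V^*$ minimize $J$ over $\mathcal V$, suppose that $\xi^*=f_\star'(e_{V^*})$ is defined, and put $d^*=\xi^*d^O$.*

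*(ii) The measure $d^*$ is the unique maximizer of $L(\cdot,V^*)$. It is also the unique solution of $\max_d\inf_{V\in\mathcal V}L(d,V)$, and this problem has value $J(V^*)$.*

*(iii) If $\mathcal V=\mathbb R^S$, then $d^*$ is the unique solution of (P). If $\mathcal V=\mathbb R^S_{\ge0}$, the same holds if and only if $\mathbb E[\xi^*]=1$ or $\gamma=1$.*

All proofs are in Appendix A. The idea is that the affine function $L(d^*,\cdot)$ is the tangent plane to $J$ at $V^*$, and its slope is $\rho_{d^*}$. At an unconstrained minimum the slope is zero. Under $V\ge0$ it is only nonnegative, and (2) decides whether it vanishes.

**Relation to the original statement.** With $\mathcal V=\mathbb R^S_{\ge0}$, parts (i) and (ii) are the two assertions of Theorem 2 of Ma et al. (2022), with uniqueness added. We require $f_\star'$ only at the points where (1) evaluates it, and we do not use their strict feasibility assumption.

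Ma et al. also identify $d^*$ with the solution of (P). Their Definition 2 assumes, as a realizability condition, that $f_\star'(y)\,d^O$ is a probability distribution. Under that condition the weights are nonnegative, so conjugating over $x\ge0$ or over $\mathbb R$ gives the same result. They also have mean one, so part (iii) gives the identification.

Part (iii) shows further that, for $\gamma<1$, the mean-one condition is necessary if $V\ge0$ is kept, and automatic if it is dropped. Appendix B works out both divergences used by SMODICE.

### 3.2. Existence of the Value Function in Tabular MDPs

Strict feasibility is needed only to guarantee that a minimizer exists.

**Theorem 2.** *Let $\gamma<1$. Suppose that some feasible $\bar d$ has $F(\bar d)$ finite and $\bar d(s)>0$ for all $s$. Then $J$ attains a finite minimum on $\mathcal V$.*

The proof tests $J$ against $2|S|$ rescalings of $\bar d$. When $f_\star$ is differentiable on $\mathbb R$, as it is for KL and $\chi^2$, Theorems 1 and 2 together give strong duality with both optima attained.

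## 4. Duality for Continuous MDPs

**Problem setting.** Let $S$ and $A$ be measurable spaces. Let $\mathcal V$ consist of all bounded measurable functions, or of all nonnegative ones. We allow $R$ to take values in $[-\infty,\infty)$ and assume $\mathbb E[\exp R]<\infty$, which always holds for the imitation reward. We also assume that $f(0)<\infty$ or that $R$ is integrable.

To cover states that the expert never visits, we set $0\cdot(-\infty)=0$, $f_\star(-\infty)=-f(0)$ and $f_\star'(-\infty)=0$. The measure $d=\xi d^O$ is *admissible* if $\xi$ and $\xi R-f(\xi)$ are integrable, and we optimize over admissible $d$.

**Theorem 3.** *In this setting, Theorem 1(i) holds. Let $V^*$ minimize $J$ over $\mathcal V$, with $\xi^*$ defined almost everywhere. Then parts (ii) and (iii) hold under the following condition:*

*(C) The functions $\xi^*$ and $f_\star(e_{V^*})$ are integrable, and for each bounded measurable $U$ the derivative of $J(V^*+tU)$ at $t=0$ can be taken inside the expectation.*

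*Condition (C) holds whenever $\mathbb E[f_\star(e_{V^*}+\varepsilon)]<\infty$ for some $\varepsilon>0$. In particular, it always holds for KL and $\chi^2$.*

Condition (C) makes precise the exchange of derivative and expectation that the original proof also assumes.

## 5. Related Work

**Duality in DICE methods.** Apart from SMODICE itself, the closest work is OptiDICE (Lee et al., 2021). It obtains the weights for unconstrained $V$ by combining Slater's theorem with a closed form for the inner maximizer, assuming that $f$ is strictly convex and continuously differentiable and that $d^O>0$. The termwise maximization in Theorem 1(i) is the same as theirs. Nachum and Dai (2020) obtain recovery formulas by citing the Fenchel–Rockafellar theorem. Sikchi et al. (2024) use strong duality and the KKT conditions, and they point out that SMODICE's objective omits the constraint $d\ge0$. Recent derivations also pass through strong duality (Seo et al., 2026).

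Our proof replaces the duality theorem, the check of its hypotheses and the KKT analysis by one application of the chain rule and Lemma 1.

**Verification arguments.** The ingredients are classical, and we claim no new principle of optimization. Everett (1963) showed that a maximizer of the Lagrangian is optimal for the constraint levels it attains, without any convexity. Zălinescu (2017) verifies feasible Lagrange candidates for entropy problems. That the gradient of a dual function is the constraint residual is textbook material (Bertsekas, 1999), and Lemma 1 is a scalar case of a standard fact about conjugates (Rockafellar, 1970). The approximation argument in Appendix A.4 is the usual way to exchange a supremum and an integral.

In reinforcement learning, Pacchiano et al. (2021) relate the gradient of the KL dual to policy suboptimality and bound the dual solution in the maximum norm. Our existence proof uses the familiar contraction estimate in that norm (Puterman, 1994). Kim et al. (2025) show that semi-gradient variants of DICE lose the flow constraint. We have not found an earlier proof of the SMODICE theorem that avoids strong duality, or an earlier statement of the criterion in Theorem 1(iii).

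## 6. Conclusion

The SMODICE duality theorem follows from maximizing the Lagrangian one weight at a time and differentiating the value objective once. For $\gamma<1$, the constraint $V\ge0$ is harmless exactly when the recovered weights have mean one. Without that constraint, the recovered weights always solve the occupancy-matching problem.

## A. Proofs

### A.1. Technical Lemma

**Lemma 1.** *If $f_\star'(y)$ is defined, it is the unique maximizer of $xy-f(x)$ over $x\ge0$.*

*Proof.* For small $\varepsilon>0$, we have $xy-f(x)\le f_\star(y+\varepsilon)-\varepsilon x\to-\infty$ as $x\to\infty$. So a maximizer exists by continuity. For any maximizer $x$, the line $z\mapsto xz-f(x)$ lies below $f_\star$ and touches it at $y$. Its slope $x$ therefore equals $f_\star'(y)$. ∎

### A.2. Proof of Theorem 1

*Proof.* (i) In the first form of (3), take the supremum over each weight $\xi(s,a)\ge0$ separately. The result is (4).

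(ii) Applying Lemma 1 to each term gives

$$L(d,V^*)<L(d^*,V^*)=J(V^*)\qquad\text{for all }d\ne d^*.\tag{5}$$

Fix $V\in\mathcal V$. The segment from $V^*$ to $V$ lies in $\mathcal V$, and $e_V$ is affine in $V$. Minimality of $V^*$ and the chain rule give

$$
\begin{aligned}
0&\le\frac{\mathrm d}{\mathrm dt}J\big(V^*+t(V-V^*)\big)\Big|_{t=0}\\
&=(1-\gamma)\mathbb E_{\mu_0}[V-V^*]+\mathbb E[\xi^*(e_V-e_{V^*})]\\
&=L(d^*,V)-L(d^*,V^*).
\end{aligned}\tag{6}
$$

So $\inf_{V\in\mathcal V}L(d,V)$ equals $J(V^*)$ at $d=d^*$, and by (5) it is smaller at every other $d$.

(iii) By the second form of (3), taking $V=V^*+\mathbf 1_s$ in (6) gives $\rho_{d^*}(s)\ge0$ for every $s$. If $\mathcal V=\mathbb R^S$, we may also take $V=V^*-\mathbf 1_s$, so $\rho_{d^*}=0$. If $\mathcal V=\mathbb R^S_{\ge0}$, then by (2) these nonnegative residuals all vanish exactly when $(1-\gamma)(1-\mathbb E[\xi^*])=0$. Finally, when $d^*$ is feasible, (5) says that $F(d)<F(d^*)$ for every other feasible $d$. ∎

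### A.3. Proof of Theorem 2

*Proof.* Let $m=\min_s\bar d(s)>0$. For $s\in S$ and $\sigma=\pm1$, obtain $d^{s,\sigma}$ from $\bar d$ by multiplying the entries at state $s$ by $1-\sigma/2$. Each $F(d^{s,\sigma})$ is finite. Let $c$ be the least of these numbers.

Given $V$, choose $s$ and $\sigma$ with $\sigma V(s)=\|V\|_\infty$. Since $\rho_{\bar d}=0$, Theorem 1(i) and (3) give

$$
\begin{aligned}
J(V)\ge L(d^{s,\sigma},V)&=F(d^{s,\sigma})+\frac\sigma2\sum_a\bar d(s,a)\big(V(s)-\gamma\mathcal TV(s,a)\big)\\
&\ge c+\frac{(1-\gamma)m}{2}\|V\|_\infty .
\end{aligned}
$$

Thus the sublevel sets of $J$ are bounded. They are closed because $J$ is a supremum of affine functions.

The convex function $f$ has an affine minorant, so $f_\star(y)$ is finite for all sufficiently negative $y$. Hence $J$ is finite at every sufficiently large constant $V$. The lower semicontinuous function $J$ therefore has a nonempty compact sublevel set in $\mathcal V$, and it attains its minimum there. ∎

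### A.4. Proof of Theorem 3

*Proof.* *Part (i).* Put $x_1=0$ if $f(0)<\infty$, and $x_1=1$ otherwise. Let $x_2,x_3,\dots$ list the positive rationals. Fix $V$, and let $\xi_n(s,a)$ be the first of $x_1,\dots,x_n$ that maximizes $xe_V(s,a)-f(x)$ among them.

By continuity of $f$, the functions $g_n=\xi_ne_V-f(\xi_n)$ increase to $f_\star(e_V)$. The function $g_1$ is integrable, and $g_1\le g_n\le C_n(1+\exp R)$ for a constant $C_n$. So $J(V)\in(-\infty,\infty]$ is well defined and each $\xi_nd^O$ is admissible. Monotone convergence gives $L(\xi_nd^O,V)\to J(V)$. The inequality $L(d,V)\le J(V)$ follows from the definition of $f_\star$.

*Parts (ii) and (iii).* The conclusion of Lemma 1 also holds at $y=-\infty$, by our conventions. It gives

$$\xi^*R-f(\xi^*)=f_\star(e_{V^*})-\xi^*(\gamma\mathcal TV^*-V^*),$$

so $d^*$ is admissible by (C). For admissible $d$, the residual $\rho_d$ is a finite signed measure, and (2) and (3) hold with integrals in place of sums. Lemma 1 gives (5), and (C) gives (6). The rest of Appendix A.2 applies with indicators of measurable sets in place of $\mathbf 1_s$.

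*The sufficient condition.* Write $y=e_{V^*}$. The function $f_\star$ is convex and nondecreasing, being a supremum of lines with nonnegative slopes. So $f_\star(y)$ lies between $x_1y-f(x_1)$ and $f_\star(y+\varepsilon)$, and it is integrable. For $0<|u|\le\varepsilon$,

$$0\le\frac{f_\star(y+u)-f_\star(y)}{u}\le\frac{f_\star(y+\varepsilon)-f_\star(y)}{\varepsilon}.$$

The right side is integrable and also bounds $\xi^*$. Take $u=t(\gamma\mathcal TU-U)$ with $|t|$ small. Dominated convergence then gives (C).

For KL and $\chi^2$, the formulas in Appendix B show that $f_\star(z)\le\exp z$. Hence $f_\star(y+\varepsilon)$ is at most a constant multiple of $\exp R$, which is integrable. ∎

## B. Common $f$-Divergences

Let the MDP be tabular, let $\gamma<1$, and let $R$ be the imitation reward, so that $\mathbb E[\exp R]=1$.

**Example 1 ($\chi^2$-divergence).** For $f(x)=\frac12(x-1)^2$,

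$$f_\star(y)=\tfrac12\max\{0,1+y\}^2-\tfrac12,\qquad f_\star'(y)=\max\{0,1+y\}.$$

With $\mathcal V=\mathbb R^S$, Theorem 1 shows that the weights $\max\{0,1+e_{V^*}\}$ solve (P).

With $\mathcal V=\mathbb R^S_{\ge0}$, they can do so only in the trivial case where $d^E(s)=d^O(s)$ for all $s$. To see this, suppose that $d^*$ is feasible. Then $\mathbb E[\xi^*]=1$ by (2). Using (3) and $\xi^*e_{V^*}=\xi^*(\xi^*-1)$, we get

$$
\begin{aligned}
0\le(1-\gamma)\mathbb E_{\mu_0}[V^*]&=\mathbb E[\xi^*R-\xi^*(\xi^*-1)]\\
&\le\mathbb E[\xi^*R-\xi^*\log\xi^*]\\
&\le\mathbb E[\exp R-\xi^*]=0.
\end{aligned}
$$

Both upper bounds hold pointwise, by $\log u\le u-1$. Equality in the first forces $\xi^*\in\{0,1\}$, and equality in the second forces $\xi^*=\exp R$. Since $\xi^*$ has mean one, $R=0$ on the support of $d^O$. The sign constraint should therefore be dropped for $\chi^2$, as Ma et al. do when they derive their tabular formula.

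**Example 2 (KL-divergence).** For $f(x)=x\log x$, we have $f_\star(y)=\exp(y-1)$. Ma et al. use the normalized objective

$$J_{\mathrm{KL}}(V)=(1-\gamma)\mathbb E_{\mu_0}[V]+\log Z(V),\qquad Z(V)=\mathbb E[\exp e_V].$$

For a constant $c$, put $\lambda=(1-\gamma)c$. Then

$$J(V+c)=(1-\gamma)\mathbb E_{\mu_0}[V]+\lambda+\exp(-\lambda-1)Z(V).$$

This is least at $\lambda=\log Z(V)-1$, where it equals $J_{\mathrm{KL}}(V)$. In particular, adding a constant to $V$ does not change $J_{\mathrm{KL}}$. So a minimizer $V^*$ of $J_{\mathrm{KL}}$ over $V\ge0$ minimizes it over all $V$, and the corresponding shift $V^*+c$ minimizes $J$ over $\mathbb R^S$. By Theorem 1(iii), the unique solution of (P) has weights

$$\frac{d^*}{d^O}=\frac{\exp e_{V^*}}{Z(V^*)}.$$

This is the softmax formula of Ma et al., and it holds with or without the sign constraint.
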